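# Control Improvisation with Distances: Counting and Sampling Regular Languages up to Near-Duplicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control improvisation asks for a random generator of words that obeys a hard and a soft constraint and gives no word probability above $\rho$. Such a generator may still produce only near-copies of one word. We study the version in which no *ball of radius $r$* may have probability above $\rho$, for words of a given length under Hamming distance or another distance that adds over positions. For constraints given by nondeterministic finite automata, we give a randomized polynomial-time scheme that loses a factor $1+\tau$ in $\rho$ and, for fixed $\tau$, a polylogarithmic factor in $r$. The bound $\rho$ may be exponentially small. The same algorithm estimates, with the same two losses, the largest number of accepted words that are pairwise more than $r$ apart. At $r=0$ this is the known approximation scheme for #NFA, so our result extends that theorem to every distance scale. Dropping either loss entirely makes the problem hard, even for deterministic automata.

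## 1 Introduction

Control improvisation was introduced by Fremont, Donzé, Seshia and Wessel [11]. An *improviser* generates words accepted by an automaton. Most of its outputs must be *admissible*, and no word may appear with probability above $\rho$. The intended applications include music, fuzz testing and robotic patrols.

The bound $\rho$ is meant to ensure variety, but it treats any two unequal words as entirely different. A million melodies that differ only in a few ornaments satisfy it. So do a million patrol routes that an intruder can predict almost exactly. Both [11] and its extended version [10] mention a minimum distance between improvisations as an alternative, and leave it aside.

This paper takes up that alternative. We require that no guess be within distance $r$ of the output with probability above $\rho$. The size of a language $L$ is then replaced by its *packing number* $P_r(L)$, the largest number of its words that are pairwise more than $r$ apart. Even for a deterministic automaton this cannot be found by counting paths. Closeness is not an equivalence relation, and the numbers of accepted words in different balls can differ exponentially.

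Our main result concerns the set $L$ of length-$n$ words accepted by a nondeterministic automaton, under a distance that adds over positions. In randomized polynomial time we compute a number $K$ with

$$\frac{P_{\kappa r}(L)}{1+\tau}\le K\le P_r(L),\qquad \kappa=O\big(\tau^{-1}\log^2(1/\tau)\,\log^3 M\big),$$

where $M$ is polynomial in the input size. We also construct a sampler for $L$ under which every ball of radius $r$ has probability at most $1/K$.

For Hamming distance and $r=0$, this estimate is the theorem of Arenas, Croquevielle, Jayaram and Riveros [2], since extended to trees [3] and grammars [21, 24]. For $r>0$ we know of no comparable result.

Several lines of work are related. Labelled control improvisation [13] spreads probability over an explicit list of classes. Work on diverse solutions [4, 23] lists the solutions, so its cost grows at least linearly with their number. In particular, Shida et al. [23] find $k$ pairwise distant words of an acyclic automaton in polynomial time for constant $k$, and prove NP-hardness for unbounded $k$. Counting up to near-duplicates has been studied for explicit streams of points [6]. Gilbert–Varshamov bounds for constrained systems [19] give asymptotic lower bounds on packing numbers for a fixed automaton. In cryptography, our randomness requirement is known as a bound on *fuzzy min-entropy* [12].

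The contributions are as follows:

- A definition of control improvisation with distances, and conditions for feasibility in terms of packing numbers (Secs. 2 and 3);
- An algorithm for a smoothed covering number of an automaton (Sec. 4);
- The counting and sampling theorem above, and the resulting approximate improvisation scheme (Sec. 5);
- Hardness results when either $\rho$ or $r$ must be met exactly (Sec. 6);
- An extension to automata on a given tree (Sec. 7).

Sec. 8 summarizes the results and lists open questions. The proofs of three lemmas are deferred to the Appendix.

## 2 Background and Problem Definition

### 2.1 Distances and Packing Numbers

We write DFA and NFA for deterministic and nondeterministic finite automata. All words have a length $n\ge1$ given in unary. We may therefore assume that an NFA has $m\ge2$ states, one initial state, one accepting state and no empty transitions. For an NFA over $\Sigma$ we put $M=nm^3|\Sigma|$. Running times of randomized algorithms are expected times, and $\log$ has base 2.

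Throughout, the distance is

$$d(x,y)=\sum_{i=1}^n d_i(x_i,y_i),$$

where each $d_i$ is an integer-valued pseudometric on $\Sigma$, given by a table in unary. Examples are Hamming distance, the total pitch difference of two melodies, and the total displacement between two routes on a grid. The same formula defines $d$ on $\Sigma^J$ for any set $J$ of positions. Radii given as inputs are integers in unary.

Let $B(z,r)=\{x\in\Sigma^n: d(x,z)\le r\}$. A set is *$r$-separated* if its elements are pairwise more than $r$ apart, and $P_r(L)$ is the largest size of an $r$-separated subset of $L$. The $r$-balls around such a largest subset cover $L$. Hence every measure $D$ satisfies

$$D(L)\le P_r(L)\cdot\max_z D(B(z,r)).\tag{1}$$

### 2.2 Problem Definition

**Definition 2.1.** An *instance* $\mathcal C$ consists of two NFAs $\mathcal I$ and $\mathcal A$, a length $n$ and a distance $d$. The *improvisations* are $I=L(\mathcal I)\cap\Sigma^n$, and the *admissible* ones are $A=I\cap L(\mathcal A)$.

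**Definition 2.2.** Let $\epsilon\in[0,1]$ and $\rho\in(0,1]$ be rationals written in binary, and let $r\ge0$. A distribution $D$ is *$(\epsilon,\rho,r)$-improvising* if

- $D(I)=1$,
- $D(A)\ge1-\epsilon$, and
- $D(B(z,r))\le\rho$ for every $z\in\Sigma^n$.

If one exists, $\mathcal C$ is *$(\epsilon,\rho,r)$-feasible*. An *$(\epsilon,\rho,r)$-improviser* is an algorithm that samples from one.

With Hamming distance and $r=0$, this is the definition of [11] for words of length $n$.

**Running Example.** Take Hamming distance, $r=2k$ and $\ell=4k+1$. Let $I=A$ contain two kinds of binary words of length $2k+k\ell$. An *ornament* has an arbitrary prefix of length $2k$, followed by zeros. A *theme* is $0^{2k}$ followed by $k$ blocks, each $0^\ell$ or $1^\ell$. The uniform distribution on $I$ is optimal at radius 0, yet it gives the ball $B(0^n,r)$ probability above $1-2^{-k}$. The uniform distribution on themes gives every $r$-ball probability at most $2^{-k}$.

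## 3 Existence of Improvisers

Packing numbers determine feasibility up to a factor 4 in the radius. Up to that factor, it also makes no difference whether we bound the probabilities of balls or demand a minimum distance between outputs.

**Theorem 3.1.** *For every instance $\mathcal C$:*

*(a) If $\mathcal C$ is $(\epsilon,\rho,r)$-feasible, then $P_r(I)\ge1/\rho$ and $P_r(A)\ge(1-\epsilon)/\rho$.*

*(b) If $P_{4r}(I)\ge1/\rho$ and $P_{4r}(A)\ge(1-\epsilon)/\rho$, then there is an $(\epsilon,\rho,r)$-improvising distribution with $2r$-separated support.*

*Proof.* Part (a) follows from (1). For (b), take largest $4r$-separated sets $X\subseteq A$ and $Y\subseteq I$. Each word of $X$ is within $2r$ of at most one word of $Y$. Deleting those words from $Y$ leaves a set $Y'$ such that $X\cup Y'$ is $2r$-separated and $|X|+|Y'|\ge1/\rho$.

Spread probability $\min(1,\rho|X|)\ge1-\epsilon$ evenly over $X$, and the rest evenly over $Y'$. Each word receives at most $\rho$, and an $r$-ball contains at most one of them. ∎

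**Running Example.** An $r$-separated set contains at most one ornament, and $0^n$ is both an ornament and a theme. So $P_r(I)=2^k$, and sampling themes is optimal.

## 4 Smoothed Covering Numbers

We first replace balls by an exponential kernel, which factorizes over positions. For $\beta>0$ and $w:\Sigma^n\to\mathbb R_{\ge0}$, define

$$F_\beta(w)=\min\Big\{\sum_{z\in\Sigma^n}\mu(z)\ :\ \mu\ge0,\ \ \sum_z\mu(z)e^{-\beta d(x,z)}\ge w(x)\text{ for all }x\Big\}.$$

We write $F_\beta(L)$ when $w$ is the indicator function of $L$. This is a variant of the *maximum diversity* of Leinster and Meckes [18]. It has four elementary properties.

- **(F1)** $F_\beta$ is monotone, positively homogeneous and subadditive, and $F_\beta(w)\le\sum_x w(x)$.
- **(F2)** If $\hat w(x)=\max_y w(y)e^{-\beta d(x,y)}$, then $F_\beta(\hat w)=F_\beta(w)$. By the triangle inequality, $w$ and $\hat w$ have the same feasible $\mu$.
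- **(F3)** Suppose all words in the support of $w$ equal $u$ on a set $J$ of positions. Replacing $u$ by $u'$ in all of them does not change $F_\beta(w)$. To see this, move each mass $\mu(z)$ to the word obtained by overwriting $z_J$ with $u'$, and use symmetry.
- **(F4)** If $\emptyset\ne Y\subseteq L$, then $F_\beta(L)\ge|Y|/\max_z\sum_{y\in Y}e^{-\beta d(y,z)}$. This follows by summing the constraints over $Y$.

The goal of this section is a random measure that is about as heavy as $F_\beta(L)$ and is spread out at a slightly finer scale.

**Theorem 4.1.** *Let $L$ be the set of length-$n$ words accepted by an NFA, let $\eta\in(0,1/2)$, and let $\beta>0$ with $e^\beta$ rational. In time polynomial in the input size and $1/\eta$, one can generate a random measure $\nu$ on $L$, as an explicit weighted list, such that*

*(a) $\Pr[\nu(L)\ge(1-\eta)F_\beta(L)]\ge1-\eta$, and*

*(b) $\mathbb E\sum_x\nu(x)e^{-\Lambda\beta d(x,z)}\le1$ for every $z\in\Sigma^n$,*

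*where $\Lambda=O(\log M\cdot\log(M/\eta))$ does not depend on $\beta$.*

The algorithm works with partial runs. A *type* is a pair of states $g=(p,q)$. A *table* on an interval $J$ is a set of *entries* $(g,u,a)$, where $u\in\Sigma^J$ labels a path from $p$ to $q$ and $a>0$ is a weight. A table is *thin* if it has at most one entry of each type.

The *product* of two tables on adjacent intervals has an entry $((p,q'),uu',aa')$ for each pair of entries $((p,q),u,a)$ and $((q,q'),u',a')$. A product of thin tables has at most $m^3$ entries, but need not be thin.

To make it thin we must discard words, and compensate by increasing the weights of nearby words. The increases for different types have to be coordinated. We coordinate them through one random Lipschitz function. Such functions are known from the theory of metric embeddings [1], and the construction in the Appendix follows [5, 8, 22].

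**Lemma 4.2.** *Let $Y\subseteq\Sigma^J$ have at most $M$ elements, let $s$ be an integer power of 2 (possibly below 1), and let $H=24\lceil1+\log M\rceil$. In polynomial time one can sample an efficiently computable function $\psi:\Sigma^J\to[-\frac12,\frac12]$ such that*

- *$\mathbb E\,\psi(z)=0$ for all $z$,*
- *$|\psi(z)-\psi(z')|\le H\,d(z,z')/s$ for all $z,z'$, and*
- *$\mathbb E|\psi(y)-\psi(y')|\ge d(y,y')/(64s)$ for all $y,y'\in Y$ with $d(y,y')\le2s$.*

For a table $T$ define the following, with $\max\emptyset=0$:

$$\hat T(g,u)=\max_{(g,u',a)\in T}a\,e^{-\beta d(u,u')},\qquad U_\Gamma(T,z)=\max_{(g,u,a)\in T}a\,e^{-\Gamma d(u,z)}.$$

The first maximum is over entries of the given type, and the second is over all entries.

The next lemma splits a table into thin ones. It uses the exponential mechanism of McSherry and Talwar [20]. We will compose this mechanism along a binary tree, as in [7], and obtain part (b) of Theorem 4.1 by a form of the packing argument from differential privacy [14].

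**Lemma 4.3.** *For $\xi\in(0,1/2)$ there is $\gamma_1=O(\beta\log(M/\xi))$ with the following property. Let $T$ be a table with at most $M$ entries, and let $Y$ be the set of its words. For each $o\in Y$ one can, in polynomial time, compute numbers $b_g(T,o)\ge0$ and then sample a thin table $T_o$, such that:*

*(i) the weight of type $g$ in $T_o$, taken as 0 if absent, always lies between $b_g(T,o)/4$ and $2b_g(T,o)$;*

*(ii) $\sum_o\mathbb E\,\hat T_o(g,u)\ge(1-\xi)a$ for every entry $(g,u,a)$ of $T$;*

*(iii) $\sum_o\mathbb E\,U_{\Gamma+\gamma_1}(T_o,z)\le U_\Gamma(T,z)$ for every $z$ and every $\Gamma\ge0$.*

*Each weight of $T_o$ is a weight of $T$ times a rational whose bit length is polynomial and is bounded independently of the weights of $T$.*

Repeated splitting would create exponentially many tables, so we keep a sample of them, chosen by sensitivity sampling [17]. Weighted lists of samples also underlie the counting algorithm of [24]. Property (F3) plays the part that the injection lemma of [21] plays there.

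*Proof of Theorem 4.1.* Put $\xi=\eta/(4n)$ and $N=\lceil16m^4/\xi^3\rceil$. Arrange the positions in a balanced binary tree of intervals, with $2n-1$ nodes and height $h=\lceil\log n\rceil$.

**The algorithm.** Each node $J$ has an input list and an output list of tables. At a leaf, the input list is a single table containing every transition of the NFA with weight 1. At an inner node, it consists of all products of an output table of the left child with an output table of the right child.

Let $\Omega$ be the list of pairs $\omega=(T,o)$, where $T$ is an input table and $o$ is one of its words. If $\Omega$ is empty, so is the output list. Otherwise put $\bar b_g=\sum_\omega b_g(\omega)$, and let $\pi$ be the distribution on $\Omega$ proportional to

$$1+\Big\lfloor|\Omega|\sum_{g:\,\bar b_g>0}b_g(\omega)/\bar b_g\Big\rfloor .$$

These integers sum to at most $2m^2|\Omega|$, so

$$b_g(\omega)/\pi(\omega)\le2m^2\,\bar b_g.\tag{2}$$

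The output list consists of $N$ independent thin tables. To make one, draw $\omega=(T,o)$ from $\pi$, draw $T_o$, and divide its weights by $N\pi(\omega)$.

Finally, consider the entries of type (initial, accepting) in the output list of the root. Let $\nu(x)$ be the total weight of those whose word is $x$.

All lists have polynomial size. Each weight is a product of $O(n)$ rationals of polynomial bit length. So the algorithm takes polynomial time.

**Part (b).** We claim that the output list of a node $J$ of height $\ell$ satisfies

$$\mathbb E\sum_T U_{(\ell+1)\gamma_1}(T,z_J)\le1.$$

First, the input list satisfies this inequality with $\ell\gamma_1$ in place of $(\ell+1)\gamma_1$. At a leaf this is immediate. At an inner node it follows by induction: the two children are independent, $U_\Gamma$ is nonincreasing in $\Gamma$, and its value on a product is at most the product of its values.

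Given the input list, the expected sum over the output list is $\sum_{(T,o)}\mathbb E\,U_{(\ell+1)\gamma_1}(T_o,z_J)$. So (iii) proves the claim. Each output table of the root contributes at most one entry to $\nu$. Hence (b) holds for any $\Lambda\ge(h+1)\gamma_1/\beta$.

**Part (a).** Process the nodes one at a time, children first. At every moment the positions are partitioned into intervals, each carrying a list. Initially these are the leaves with their input lists.

Let $\mathbf T$ be a tuple with one table from each list. Consider the ways of choosing one entry from each of its tables so that the types chain from the initial to the accepting state and the words concatenate to $x$. Let $w_{\mathbf T}(x)$ be the largest product of weights of such a choice, or 0 if there is none. Our potential is

$$V=\sum_{\mathbf T}F_\beta(w_{\mathbf T}).$$

Initially $V=F_\beta(L)$, and at the end $V\le\nu(L)$ by (F1). Replacing the output lists of two siblings by the input list of their parent leaves $V$ unchanged. It remains to analyze the step from the input list of a node $J$ to its output list.

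Condition on everything before this step. For any table $T$ on $J$, let $V(T)$ be the sum of $F_\beta(w_{\mathbf T})$ with $T$ placed at $J$ and the other tables ranging over their lists. Before the step, $V$ is the sum of $V(T)$ over the input tables. After it, the potential is the mean of $N$ independent copies of

$$Z=V(T_o)/\pi(\omega),\qquad\omega=(T,o)\sim\pi .$$

We first bound $\mathbb EZ$ from below. Fix $T$ and the tables outside $J$. Let $w$ and $w_o$ be the functions obtained by placing $T$ and $T_o$ at $J$. Suppose $w(x)=aa'$ is attained by an entry $(g,x_J,a)$ of $T$, together with outside entries whose weights multiply to $a'$. Substituting the type-$g$ entry of $T_o$ shows that $\hat w_o(x)\ge a'\,\hat T_o(g,x_J)$. By (ii), $\sum_o\mathbb E\,\hat w_o\ge(1-\xi)w$ pointwise. Then (F2) and (F1) give

$$\sum_o\mathbb E\,F_\beta(w_o)=\sum_o\mathbb E\,F_\beta(\hat w_o)\ge F_\beta\Big(\sum_o\mathbb E\,\hat w_o\Big)\ge(1-\xi)F_\beta(w).$$

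Summing over $T$ and the outside tables yields $\mathbb EZ\ge(1-\xi)V$.

Next we bound $Z$ from above. By (F3), a table with the single entry $(g,u,a)$ has value $ac_g$, where $c_g\ge0$ does not depend on $u$. By (F1), a thin table with weights $a_g$ has value between $\max_g a_gc_g$ and $\sum_g a_gc_g$. So (i) and (2) give

$$Z\le4m^2\sum_g\bar b_gc_g\qquad\text{and}\qquad\mathbb EZ\ge\tfrac14\max_g\bar b_gc_g .$$

Thus $0\le Z\le16m^4\,\mathbb EZ$, and $\operatorname{Var}Z\le16m^4(\mathbb EZ)^2$. By Chebyshev's inequality, the new potential is at least $(1-\xi)^2V$, except with probability $16m^4/(N\xi^2)\le\xi$.

There are fewer than $2n$ such steps. So with probability at least $1-\eta$ we have $\nu(L)\ge(1-\xi)^{4n}F_\beta(L)\ge(1-\eta)F_\beta(L)$. ∎

*Remark.* The algorithm never evaluates $V$ or the numbers $c_g$. They are defined by linear programs of exponential size and occur only in the analysis.

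## 5 An Improvisation Scheme for NFAs

We now return from kernels to balls. By Theorem 4.1(b), an $r$-ball has expected mass at most $e^{\Lambda\beta r}$, so we would like $\beta$ to be small. For an arbitrary $R$-separated set $X$, however, $F_\beta(X)$ may approach $|X|$ only when $\beta$ is about $(\log|X|)/R$. Since $\log|X|$ can be of order $n$, this is too large.

Languages of small automata behave better. Either a small $\beta$ is enough, or the language has so much additional variety at a finer scale that a larger $\beta$ pays for itself.

**Lemma 5.1.** *Let $L$ be the set of length-$n$ words accepted by an NFA, let $R>0$, and let $\eta\in(0,1/4]$. Put $k_j=24\lceil\log(1/\eta)\rceil\cdot2^j$ and $s_j=R/k_j$. Let $j^*$ be the least $j\ge0$ with $s_j\le1$. If $\beta_j\ge16\ln(2M)/s_j$ for $0\le j\le j^*$, then*

$$P_R(L)\le(1+\eta)^3\max_{0\le j\le j^*}(1+\eta)^{-2^j}F_{\beta_j}(L).$$

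*Proof sketch.* Classify the words of an $R$-separated set by the smallest scale $s$ at which local changes to their runs can add up to more than $R$. Within one class, few words lie near any given point, since otherwise two runs would meet often and supply smaller local changes. Cutting runs in this way is familiar from lower bounds on trellis complexity [16]. In every class but the coarsest, each word also has $2^{\Omega(R/s)}$ variants that are distinguishable at scale $s$. These variants outweigh the discount $(1+\eta)^{-2^j}$. The full proof is in the Appendix. ∎

Combining the lemma with Theorem 4.1 gives the main result.

**Theorem 5.2.** *Let $L\neq\emptyset$ be the set of length-$n$ words accepted by an NFA, let $d$ be as in Sec. 2.1, let $r\ge0$ be an integer, and let $\tau,\delta\in(0,1/2]$. There is a factor*

$$\kappa(\tau)=O\big(\tau^{-1}\log^2(1/\tau)\,\log^3M\big)$$

*and a randomized algorithm, polynomial in the input size, $1/\tau$ and $\log(1/\delta)$, that returns a number $K$ and a sampler $G$ for $L$. With probability at least $1-\delta$:*

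*(a) $P_{\kappa(\tau)r}(L)/(1+\tau)\le K\le P_r(L)$;*

*(b) $G$ gives every ball of radius $r$ probability at most $1/K$, and runs in time polynomial in the input size and $1/\tau$.*

*Proof.* Put $\eta=\tau/14$, and take $\Lambda$ from Theorem 4.1 and $k_0$ from Lemma 5.1. Let $\kappa$ be an integer of the stated order with

$$\kappa\ge32\Lambda k_0\ln(2M)/\ln(1+\eta).$$

If $r\ge1$, put $R=\kappa r$. If $r=0$, put $R=1/2$. Distances are integers, so $P_R=P_{\kappa r}$ in both cases.

For $j\le j^*$, choose $\beta_j$ between $16\ln(2M)/s_j$ and twice that value, with $e^{\beta_j}$ a rational of polynomial bit length. Then $\Lambda\beta_jr\le2^j\ln(1+\eta)$. Let $\nu_j$ be the measure of Theorem 4.1 for $\beta_j$, multiplied by $(1+\eta)^{-2^j}$. Part (b) of that theorem gives

$$\mathbb E\,\nu_j(B(z,r))\le1\quad\text{for all }z.\tag{3}$$

For each $j$, draw $O(\eta^{-2}\log((j^*+1)/\delta))$ independent copies of $\nu_j(L)$. Let $W_j$ be the largest number that at least a fraction $1-2\eta$ of the copies reach. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta$ all empirical tail probabilities are within $\eta$ of the true ones. In that event, using Theorem 4.1(a) for the second inequality,

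$$\Pr[\nu_j(L)\ge W_j]\ge1-3\eta\qquad\text{and}\qquad W_j\ge(1-\eta)(1+\eta)^{-2^j}F_{\beta_j}(L)>0.$$

Fix the $j$ with the largest $W_j$, and return $K=(1-3\eta)W_j$. The sampler $G$ draws fresh copies of $\nu_j$ until $\nu_j(L)\ge W_j$. It then outputs $x$ with probability $\nu_j(x)/\nu_j(L)$.

The expected number of copies is at most $1/(1-3\eta)$. By (3), every $r$-ball has probability at most $1/((1-3\eta)W_j)=1/K$. This proves (b), and (1) then gives $K\le P_r(L)$. Finally, Lemma 5.1 gives

$$K\ge(1-3\eta)(1-\eta)(1+\eta)^{-3}P_R(L)\ge(1-7\eta)P_R(L)\ge P_R(L)/(1+\tau).\qquad∎$$

The soft constraint can now be added with no loss in $\epsilon$.

**Theorem 5.3.** *There is a randomized procedure that takes an instance $\mathcal C$, parameters $\epsilon,\rho,r$, and $\tau,\delta\in(0,1/2]$, and with probability at least $1-\delta$ does one of the following:*

- *it returns an $(\epsilon,(1+\tau)\rho,r)$-improviser; or*
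- *it returns $\bot$, and $\mathcal C$ is not $(\epsilon,\rho,\kappa'r)$-feasible.*

*Here $\kappa'=3\kappa(\tau/8)$, with $M$ computed from the product of $\mathcal I$ and $\mathcal A$. The procedure, and on success its improviser, run in time polynomial in the input size, $1/\tau$ and $\log(1/\delta)$.*

*Proof.* Put $\sigma=\tau/8$ and $\rho'=(1+\sigma)\rho$. Apply Theorem 5.2 to $I$ and to $A$, with radius $3r$, accuracy $\sigma$ and failure probability $\delta/3$. This gives $K_I,G_I$ and $K_A,G_A$. For an empty language take $K=0$.

Call a word *far* if its distance from $A$ exceeds $2r$. A shortest-path computation decides this and finds a nearest admissible word. Let $f$ be the probability that $G_I$ outputs a far word. If $I\neq\emptyset$, compute by sampling an estimate $\tilde f$ within $\sigma^2$ of $f$, again with failure probability $\delta/3$.

Assume that these three steps succeed, and use the first case that applies.

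(A) $K_I<1/\rho'$ or $K_A<(1-\epsilon)/\rho'$. Then $P_{\kappa'r}(I)<1/\rho$ or $P_{\kappa'r}(A)<(1-\epsilon)/\rho$. By Theorem 3.1(a) we may return $\bot$.

(B) $\epsilon\le\sigma$. Return $G_A$. Every $r$-ball has probability at most $\rho'/(1-\sigma)$.

(C) $\tilde f\le(1-\sigma)\epsilon$. Since $\sigma^2\le\sigma\epsilon$, we have $f\le\epsilon$. The improviser draws $x$ from $G_I$ and, unless $x$ is far, replaces it by a nearest admissible word. The output is admissible with probability $1-f$. It lies in $B(z,r)$ only if $x\in B(z,3r)$, which has probability at most $\rho'$.

(D) Otherwise $f\ge(1-2\sigma)\epsilon$. With probability $1-\epsilon$ the improviser runs $G_A$. With probability $\epsilon$ it repeats $G_I$ until the result is far, which takes $O(1/\sigma)$ attempts on average. No $r$-ball contains both an admissible word and a far word. So each $r$-ball has probability at most $\max(\rho',\epsilon\rho'/f)\le\rho'/(1-2\sigma)$.

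In cases (B)–(D) the bound is at most $\rho(1+\sigma)/(1-2\sigma)\le(1+\tau)\rho$. ∎

If *all* possible outputs must be far apart, we can guarantee this for about the square root of the optimal number of words. That number may still be exponential.

**Corollary 5.4.** *In the setting of Theorem 5.2, let $P=P_{\kappa(1/2)r}(L)$, and let $k\le\sqrt{\delta P}$ be given in binary. In randomized polynomial time one can construct a circuit $E:\{1,\dots,k\}\to L$ such that, with probability at least $1-2\delta$, $d(E(i),E(j))>r$ for all $i\ne j$.*

*Proof.* With $\tau=1/2$, the sampler gives each $r$-ball probability at most $3/(2P)$. Abort and restart it whenever it exceeds ten times its bound on expected time. After polynomially many restarts, output a fixed word of $L$. The result uses a polynomially bounded number of random bits, and gives each $r$-ball probability at most $5/(3P)+1/(3|\Sigma|^n)\le2/P$.

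Let $E(i)$ be its output on the seed $ai+b$, where $a$ and $b$ are random elements of a sufficiently large binary field. These seeds are pairwise independent. So the expected number of pairs within distance $r$ is at most $k^2/P\le\delta$. ∎

## 6 Hardness of Exact Improvisation

For DFAs with Hamming distance and $r=0$, feasibility can be decided exactly in polynomial time [11]. For positive radii, both parameters have to be relaxed.

**Theorem 6.1.** *Consider instances with Hamming distance in which $\mathcal I$ is a DFA and $A=I$.*

*(a) For every fixed $c\in(0,1)$, it is #P-hard under Turing reductions to distinguish $(0,\rho,n^{1-c}r)$-feasible instances from instances that are not $(0,\rho,r)$-feasible.*

*(b) With $1/\tau$ given in unary, it is coNP-hard to distinguish $(0,\rho,r)$-feasible instances from instances that are not $(0,(1+\tau)\rho,r)$-feasible.*

*Proof.* (a) Counting the length-$t$ words accepted by an NFA is #P-hard [15]. Encode an accepting run by writing, for each step, a symbol naming the transition followed by $\ell$ copies of its letter. The encodings have length $n=t(\ell+1)$ and are recognized by a DFA of polynomial size. Encodings of runs on the same word differ in at most $t$ positions. Encodings of runs on different words differ in at least $\ell$.

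Take $r=t$, and take $\ell$ polynomial in $t$ with $\ell>2n^{1-c}t$. If the NFA accepts at least $k$ words, choosing one run for each shows that the instance is $(0,1/k,n^{1-c}r)$-feasible. Otherwise $P_r(I)<k$, and it is not $(0,1/k,r)$-feasible. Binary search on $k$ finds the count.

(b) It is NP-hard to decide whether $k\ge2$ given binary words lie in a common ball of radius $r$ [9]. Let $I$ consist of these words, and put $\rho=1-1/k$ and $\tau=1/k$. If there is no such ball, the uniform distribution is $(0,\rho,r)$-improvising. If there is one, every distribution on $I$ gives it probability $1>(1+\tau)\rho$. ∎

*Remark.* Part (b) concerns only $\kappa=1$. It does not show that $\kappa$ must grow with the input.

## 7 Automata on Trees

A *tree specification* consists of a tree with $n$ nodes and maximum degree 3, a set of $m\ge2$ states, and a list of allowed transitions for each node. A transition gives a letter for the node and a state for each incident edge. A labelling $x\in\Sigma^n$ of the nodes is accepted if some assignment of states to edges is allowed at every node.

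**Theorem 7.1.** *Theorems 4.1 and 5.2 hold for tree specifications, with $M=nm^8|\Sigma|$. Theorem 5.3 holds for two specifications on the same tree.*

*Proof.* Replace intervals by connected pieces of the tree, split recursively as follows. If a piece has at least two nodes and at most three boundary edges, cut an edge that leaves at most $3/4$ of its nodes on each side. If it has four boundary edges, cut an edge that leaves two of them on each side. Both cuts exist because degrees are at most 3. The hierarchy has height $O(\log 2n)$, and every piece has at most four boundary edges.

A type is now an assignment of states to the boundary edges. Entries combine when they agree on their common edge. There are at most $m^4$ types, so the proof of Theorem 4.1 applies with $m^2$ replaced by $m^4$ throughout.

The Appendix proves Lemma 5.1 for trees as well. Beyond these two results, Theorems 5.2 and 5.3 use only the product of two specifications and the computation of a nearest accepted labelling. The latter is a dynamic program on the tree. ∎

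For example, the answers to an acyclic conjunctive query have such a specification. Take a join tree, reduce its degrees by duplicating nodes, and use database tuples as states. Let each free variable be reported in the letter of one node containing it. Theorem 7.1 then counts and samples answers up to near-duplicates in Hamming distance, with the losses of Theorem 5.2. The case $r=0$ is due to [3].

## 8 Conclusion

We studied control improvisation with variety measured by a distance that adds over positions. Packing numbers take the place of language sizes. For NFAs and tree specifications they can be approximated, and nearly attained by an efficient improviser, after a loss in the radius that is polylogarithmic for fixed $\tau$. Table 1 collects the results.

| Loss in $\rho$ | Loss in $r$ | Complexity |
|---|---|---|
| none | up to $n^{1-c}$ | #P-hard for DFAs |
| $1+\tau$ | none | coNP-hard for DFAs |
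| $1+\tau$ | $O(\tau^{-1}\log^2(1/\tau)\log^3M)$ | randomized polynomial time for NFAs and tree specifications |

*Table 1. Complexity of control improvisation with distances, with $1/\tau$ in unary.*

We have not optimized the running time or the constants, and the bound on $\kappa$ is informative only for long words. The main open question is whether $\kappa$ can be made constant. It would also be useful to remove the square root from Corollary 5.4. Edit distance and context-free grammars are not covered, because our proof needs a distance that adds over positions and one decomposition shared by all runs.

## References

1. I. Abraham, Y. Bartal, O. Neiman. Advances in metric embedding theory. *Advances in Mathematics*, 2011.
2. M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM*, 2021.
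3. M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. When is approximate counting for conjunctive queries tractable? *STOC*, 2021.
4. M. Arenas, T. C. Merkl, R. Pichler, C. Riveros. Towards tractability of the diversity of query answers: ultrametrics to the rescue. arXiv:2408.01657, 2024.
5. G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
6. D. Chen, Q. Zhang. Streaming algorithms for robust distinct elements. *SIGMOD*, 2016.
7. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
8. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *STOC*, 2003.
9. M. Frances, A. Litman. On covering problems of codes. *Theory of Computing Systems*, 1997.
10. D. J. Fremont, A. Donzé, S. A. Seshia. Control improvisation. arXiv:1704.06319, 2017.
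11. D. J. Fremont, A. Donzé, S. A. Seshia, D. Wessel. Control improvisation. *FSTTCS*, 2015. arXiv:1411.0698.
12. B. Fuller, L. Reyzin, A. Smith. When are fuzzy extractors possible? *ASIACRYPT*, 2016.
13. A. Gittis, E. Vin, D. J. Fremont. Randomized synthesis for diversity and cost constraints with control improvisation. *CAV*, 2022.
14. M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
15. S. Kannan, Z. Sweedyk, S. Mahaney. Counting and random generation of strings in regular languages. *SODA*, 1995.
16. A. Lafourcade, A. Vardy. Asymptotically good codes have infinite trellis complexity. *IEEE Transactions on Information Theory*, 1995.
17. M. Langberg, L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
18. T. Leinster, M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 2016.
19. B. H. Marcus, R. M. Roth. Improved Gilbert–Varshamov bound for constrained systems. *IEEE Transactions on Information Theory*, 1992.
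20. F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
21. K. S. Meel, A. de Colnet. #CFG and #DNNF admit FPRAS. *SODA*, 2026.
22. M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society*, 2007.
23. Y. Shida, G. Punzi, Y. Kobayashi, T. Uno, H. Arimura. Finding diverse strings and longest common subsequences in a graph. *CPM*, 2024.
24. A. Vatsa, W. Eiers. A simple unbiased estimator for #CFG and #DNNF. arXiv:2612.23540, 2026.

## A Proofs

### Proof of Lemma 4.2

Call an integer $i$ a *level* if $1/8\le2^i\le s$. Choose a uniformly random order of $Y$. Independently, choose $\theta$ uniformly from $\{1,1+1/H,\dots,2-1/H\}$. For $y\in Y$, let $c_i(y)$ be the first point in the order within distance $\theta2^i$ of $y$. Call $y$ *padded* if, at every level $i$, all $y'\in Y$ with $d(y,y')\le2^i/H$ have $c_i(y')=c_i(y)$.

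**Each point is padded with probability at least $3/4$.** List $Y$ as $y_1,y_2,\dots$ by nondecreasing distance from $y$. Suppose padding fails at level $i$. Let $y_k$ be the first point in the random order within distance $(\theta+1/H)2^i$ of $y$. Then $y_k$ precedes $y_1,\dots,y_{k-1}$. Moreover $d(y,y_k)>(\theta-1/H)2^i$, since otherwise $c_i(y')=y_k$ for every $y'$ within $2^i/H$ of $y$. Hence

$$\big|d(y,y_k)/2^i-\theta\big|\le1/H .$$

For fixed $k$, at most two values of $i$ can satisfy this inequality, each for at most three values of $\theta$. Independently of $\theta$, the point $y_k$ precedes $y_1,\dots,y_{k-1}$ with probability $1/k$. So padding fails with probability at most $\sum_{k\le M}6/(Hk)\le1/4$.

**The function.** Choose independent uniform signs $\sigma(i,c)$ for all levels $i$ and all $c\in Y$, and put

$$f(y)=\sum_i2^i\sigma(i,c_i(y)).$$

Then $|f|\le2s$. If $y$ is padded, then $c_i(y)\ne c_i(y')$ only when $2^i<Hd(y,y')$. So $|f(y)-f(y')|\le4Hd(y,y')$. For $z\in\Sigma^J$ define

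$$\tilde f(z)=\min\Big(2s,\ \min_{y\text{ padded}}\big(f(y)+4Hd(z,y)\big)\Big),$$

where an empty minimum is $+\infty$. This function is $4H$-Lipschitz, takes values in $[-2s,2s]$, and equals $f$ at padded points. Let $\psi=\pm\tilde f/(4s)$, with one more independent uniform sign. The first two properties follow.

**Separation.** Let $t=d(y,y')\le2s$. The case $t=0$ is trivial, so assume $t\ge1$. There is a level $i$ with $t/8\le2^i<t/4$. Since $\theta2^i<t/2$, we have $c_i(y)\ne c_i(y')$.

With probability at least $1/2$ both points are padded, and this event does not depend on the signs. Flipping $\sigma(i,c_i(y))$ changes $f(y)-f(y')$ by $2^{i+1}$. So the average of $|f(y)-f(y')|$ over that sign is at least $2^i\ge t/8$. Therefore

$$\mathbb E|\psi(y)-\psi(y')|\ge\frac12\cdot\frac t8\cdot\frac1{4s}=\frac t{64s}.\qquad∎$$

### Proof of Lemma 4.3

Choose a power of two $s$ with $1/(2048\beta)\le s\le1/(512\beta)$. Choose $\gamma$ between $\ln(M/\xi)/s$ and twice that value, with $e^\gamma$ a rational of polynomial bit length. Put $\gamma_1=2\gamma+2H/s$. For $o\in Y$ and $z\in\Sigma^J$ define

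$$p(o\mid z)=\frac{e^{-\gamma d(z,o)}}{\sum_{o'\in Y}e^{-\gamma d(z,o')}}.$$

**Construction.** Fix $o$. Each entry $(g,u,a)$ of $T$ with $d(u,o)\le s$ gives a *candidate* $(g,u,a\,p(o\mid u))$. Draw one function $\psi$ from Lemma 4.2, shared by all types.

If type $g$ has no candidate, put $b_g(T,o)=0$ and omit $g$ from $T_o$. Otherwise select two candidates of that type, possibly the same one:

- $(g,u_0,a_0)$ has the largest weight. Put $b_g(T,o)=a_0$.
- $(g,u_1,a_1)$ maximizes $a_1e^{\beta d(u_1,u_0)}$.

Let $t=d(u_0,u_1)$, so that $t\le2s$. Let $u_*$ be whichever of $u_0$ and $u_1$ has the larger value of $\psi$. The type-$g$ entry of $T_o$ is

$$\big(g,\ u_*,\ a_1(1+\psi(u_*))\big).$$

Its weight is a weight of $T$ times $p(o\mid u_1)(1+\psi(u_*))$, which gives the claim about bit lengths.

**(i)** By the choice of the two candidates, $a_0\ge a_1\ge a_0e^{-\beta t}\ge a_0/2$. Also $1/2\le1+\psi\le3/2$.

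**(ii)** Let $(g,u,a')$ be any candidate. Then $a_1e^{\beta t}\ge a'e^{\beta d(u,u_0)}$ and $d(u,u_*)\le d(u,u_0)+t$. Hence

$$\hat T_o(g,u)\ge a'e^{-2\beta t}(1+\psi(u_*)).$$

Since $\psi$ has mean zero,

$$\mathbb E\,\psi(u_*)=\tfrac12\mathbb E|\psi(u_0)-\psi(u_1)|\ge\frac t{128s}\ge4\beta t.$$

As $2\beta t\le1$, we have $e^{2\beta t}\le1+4\beta t$. So $\mathbb E\,\hat T_o(g,u)\ge a'$.

For an entry $(g,u,a)$ of $T$, summing over $o$ gives at least $a\sum_{o:\,d(u,o)\le s}p(o\mid u)$. The denominator of $p(\cdot\mid u)$ is at least 1, because $u\in Y$. So the omitted probabilities total at most $Me^{-\gamma s}\le\xi$.

**(iii)** Since $a_1\le a_0$, each entry of $T_o$ with word $u$ has weight at most $a\,p(o\mid u)(1+\psi(u))$ for some entry $(g,u,a)$ of $T$. The triangle inequality gives

$$p(o\mid u)\le e^{2\gamma d(u,z)}\,p(o\mid z).$$

Since $1+\psi\ge1/2$, the Lipschitz bound gives

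$$1+\psi(u)\le e^{2Hd(u,z)/s}\,(1+\psi(z)).$$

Therefore $U_{\Gamma+\gamma_1}(T_o,z)\le p(o\mid z)(1+\psi(z))\,U_\Gamma(T,z)$. Take expectations and sum over $o$. ∎

### Proof of Lemma 5.1

We treat words and trees together, viewing the positions of a word as a path rooted at its last position.

Let $X\subseteq L$ be a largest $R$-separated set, and fix an accepting run for each $x\in X$. A *detour* of $x$ replaces the transitions of this run on a connected set $J$ of positions by other consistent transitions, keeping the states at the boundary of $J$. Its *size* is the distance between the old and new words on $J$. Detours on disjoint sets can be taken together, and the resulting word is in $L$.

Call $x$ *$s$-rich* if it has detours on pairwise disjoint sets, each of size less than $s$, with total size greater than $R$. Sizes are integers, so no word is $s$-rich for $s\le1$. Let $X_j$ consist of the words for which $j$ is the least index such that they are not $s_j$-rich. The sets $X_0,\dots,X_{j^*}$ partition $X$.

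Fix $j$ with $X_j\ne\emptyset$, and write $s=s_j$ and $\beta=\beta_j$.

**Step 1: few words of $X_j$ lie near any point.** We claim that for every $z$,

$$\sum_{x\in X_j}(2M)^{-2d(x,z)/s}\le2.\tag{4}$$

Process the positions from the leaves to the root. Position $i$ adds $d_i(x_i,z_i)$ to the amounts passed up by its children. If the total is at least $s/2$, the position is *marked* and passes up 0. Otherwise it passes up the total.

There are at most $2d(x,z)/s$ marks. On each connected component of unmarked positions, $x$ is at distance less than $s/2$ from $z$.

The *skeleton* of $x$ lists its marked positions and the transitions that its run takes there. There are at most $M^k$ skeletons with $k$ marks.

Suppose distinct $x,x'\in X_j$ had the same skeleton. Their runs would agree at the marked positions, and hence on the boundary of each unmarked component. On each component, $x'$ would then give a detour of $x$ of size less than $s$. These sizes sum to $d(x,x')>R$, so $x$ would be $s$-rich, a contradiction.

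The skeletons are therefore distinct, and the sum in (4) is at most $\sum_{k\ge0}M^k(2M)^{-k}=2$.

**Step 2: each word has many variants.** If $j=0$, put $t=0$ and $Q_x=\{x\}$.

If $j\ge1$, each $x\in X_j$ is $2s$-rich. Collect its detours greedily into $t=k_j/12$ disjoint groups, each of total size in $[s,3s)$. There are enough detours, because these groups use total size less than $3st=R/4$. Let $Q_x\subseteq L$ be the set of $2^t$ words obtained by taking any subset of the groups. They all lie within $R/4$ of $x$, so the sets $Q_x$ are pairwise disjoint.

The sum $\sum_{y\in Q_x}e^{-\beta d(y,z)/2}$ factorizes over the groups, with a further factor at most 1 from the remaining positions. The two options for a group have distances $a$ and $b$ from $z$ on the group's positions, where $a+b\ge s$. So its factor is

$$e^{-\beta a/2}+e^{-\beta b/2}\le1+e^{-\beta s/2}\le1+(2M)^{-8}.$$

There are $t\le n$ groups, so the product is at most 2. Consequently

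$$\sum_{y\in Q_x}e^{-\beta d(y,z)}\le2e^{-\beta d(z,Q_x)/2},\tag{5}$$

where $d(z,Q_x)$ is the distance from $z$ to the nearest word of $Q_x$.

**Step 3: a lower bound on $F_\beta(L)$.** Let $Y=\bigcup_{x\in X_j}Q_x$, fix $z$, and consider $\sum_{y\in Y}e^{-\beta d(y,z)}$.

At most one $x\in X_j$ is within $R/2$ of $z$. Its set $Q_x$ contributes at most 2, and at most 1 if $j=0$.

Every other $x$ has $d(z,Q_x)\ge d(x,z)/2$ and $2d(x,z)/s\ge k_j$. By (5), its set contributes at most

$$2e^{-\beta d(x,z)/4}\le2(2M)^{-4d(x,z)/s}\le2(2M)^{-k_j}(2M)^{-2d(x,z)/s}.$$

By (4), these contributions total at most $4(2M)^{-k_j}\le\eta$. Now (F4) gives

$$|X_0|\le(1+\eta)F_{\beta_0}(L),\qquad|X_j|\le3\cdot2^{-k_j/12}F_{\beta_j}(L)\quad(j\ge1).$$

Both bounds also hold for empty classes.

**Step 4: summing over classes.** Let $\Phi=\max_j(1+\eta)^{-2^j}F_{\beta_j}(L)$. Then $|X_0|\le(1+\eta)^2\Phi$. For $j\ge1$ we have $2^{-k_j/12}\le\eta^{2\cdot2^j}$, and so

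$$|X_j|\le3\big(\eta^2(1+\eta)\big)^{2^j}\Phi\le3\eta^{2^j}\Phi .$$

For $\eta\le1/4$, these bounds sum to at most $3\eta^2\Phi/(1-\eta^2)\le\eta\Phi$. Therefore

$$P_R(L)=|X|\le\big((1+\eta)^2+\eta\big)\Phi\le(1+\eta)^3\Phi.\qquad∎$$
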